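# The Minimax Regret of Joint Clustering and Feature-based Pricing with Mixed Feature Heterogeneity

Claude

*Autonomous unpublished manuscript*

A utility sets individual prices for $N$ customers in each of $T$ periods. Consumption follows a sparse generalized linear model on each cluster of an unknown partition of the feature space, and features may vary over time, over customers, or over both. Keskin, Li, and Sunar obtained average regret of order $1/\sqrt{N\wedge T}$ for this problem and argued that no faster rate is possible. We show that a faster rate is possible. Given finite classes of candidate partitions, we determine the minimax regret up to a constant factor, jointly in $N$, $T$, the dimension, the sparsity, the number of clusters, and the sizes of the classes. Its order in $N$ and $T$ is $1/\sqrt{NT}+1/T$. The same order holds, up to logarithms, for threshold clusters and for spectral clusters with a margin. Our policy needs no condition on feature covariances and only bounded variance of the shocks.

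*Key words:* feature-based dynamic pricing, clustering, minimax regret, panel data, sparsity, smart meter.

## 1. Introduction

### 1.1. Overview and Practical Motivations

A utility with smart meters sees three kinds of features. Weather is shared by all households in a given hour. Building characteristics are fixed for each household. Equipment failures vary across both households and hours.

Keskin, Li, and Sunar (2025), hereafter KLS, formulated a pricing problem with these three feature types and unknown customer segments. With at most $K$ clusters, $d$ features, and sparsity $s$, their main result (Theorem 2) bounds the average regret by a multiple of

$$\frac{Ks\log(dNT)}{\sqrt{N\wedge T}} .$$

They argue that the dependence on $N\wedge T=\min\{N,T\}$ is optimal. If so, a utility would gain nothing, in order of magnitude, from having more than $T$ customers. We show that the optimal rate is faster. For $N=T$, it is $1/T$ rather than $1/\sqrt T$. (Our references to numbered results in KLS follow the version of December 11, 2021.)

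### 1.2. Motivation for Learning Clusters from Consumption

The optimality argument of KLS counts distinct feature vectors, of which there may be only $N$ or $T$. However, the utility receives $NT$ meter readings, at prices that it chooses separately.

Household features require no extrapolation, because the same households return in every period. New weather does require extrapolation. But once a period has ended, its $N$ readings describe demand in that weather accurately. Predicting the next period is therefore nearly a noiseless problem, with average error of order $1/T$. To exploit this, our policy uses consumption, and not only feature similarity, to locate the clusters.

### 1.3. Main Contributions

**1.3.1. The minimax rate.** Let $V$ be the number of bits needed to specify a candidate partition. Let $K_1,s_1,d_1,V_1$ be the analogues of $K,s,d,V$ for the time-heterogeneous features alone. We prove that the minimax average regret has order

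$$\mathfrak r=\sqrt{\frac{K+V}{NT}}+\frac{Ks\log(2d)}{NT}+\frac{K_1s_1\log(2d_1)+V_1}{T}.\tag{1}$$

Theorem 1 is the upper bound. Theorem 2 matches it up to a constant, under mild conditions on the parameter sizes. Neither $s$ nor $d$ appears under the square root, and only the time-heterogeneous features contribute to the $1/T$ term.

**1.3.2. A method for simultaneous pricing.** After each period, we estimate demand as if the customers had arrived one at a time. These estimates come too late to be used for pricing. We instead use them as training labels for a forecaster that sees only the time-heterogeneous features. Proposition 3 shows that this conversion has an additive cost.

**1.3.3. Weaker conditions.** We require no minimum cluster mass, no nonsingular covariance, and no exponential moments. We also treat arbitrary weather sequences and shocks that are correlated across customers.

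### 1.4. Related Literature

KLS is the closest work. For $n$ sequential customers and a single cluster, Ban and Keskin (2021) obtain cumulative regret $\tilde O(s\sqrt n)$ and Zhao et al. (2024) obtain $\tilde O(\sqrt{dn})$. Chai et al. (2024) obtain $\tilde O(\sqrt n)$ for linear demand when $n>d^4$. These papers let price sensitivity depend linearly on the features, whereas here it is constant on each unknown cluster. Miao et al. (2019) cluster a finite list of products. We borrow the use of random price shocks to isolate price sensitivity from Nambiar et al. (2019) and Bu et al. (2022).

Cumulative regret of the form $\sqrt{NT}+N$ is known for batched and parallel bandits (Han et al. 2020, Chan et al. 2021). In the general bound of Chan et al., both terms grow with the eluder dimension of the whole model. That dimension can be of order $d$ for sparse models and is unbounded for unknown thresholds. The generic reduction for delayed feedback (Weinberger and Ordentlich 2002) multiplies the entire estimation error by $N$. Neither approach gives (1).

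Foster et al. (2024) study online learners that are fed by another estimator. Our forecaster is related in spirit, and its distinctive element is that it works on one cross section of the feature space at a time. Standard tools are credited where they are used.

Section 2 states the model, §3 collects two tools, and §4 defines the policy. Section 5 contains the main results, §6 the extensions, and §7 concluding remarks. Proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Basic Model Elements

Put $n=NT$, and identify customer $i$ in period $t$ with the index $m=(t-1)N+i$. The feature vector is

$$X_m=(X_{t,1},X_{i,2},X_{m,3})\in\mathcal X=\mathcal X_1\times\mathcal X_2\times\mathcal X_3,$$

where $\mathcal X_j\subset[-1,1]^{d_j}$ and $d=d_1+d_2+d_3$. The time-heterogeneous features $X_{t,1}$ are i.i.d. The user-heterogeneous features $X_{i,2}$ are arbitrary. The fully heterogeneous features $X_{m,3}$ are independent of each other and of the first two types, with an unknown law $P_i$ that may depend on the customer.

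For each type $j$ there is an unknown label map $\mathcal C_j:\mathcal X_j\to\{1,\dots,K_j\}$. Labels may be unused, so the known numbers $K_j$ are only upper bounds. Write $\mathcal C=(\mathcal C_1,\mathcal C_2,\mathcal C_3)$ and $K=K_1K_2K_3$. Each label $k=(k_1,k_2,k_3)$ has an unknown parameter $\theta_k=(\gamma_k,\beta_k,\alpha_k)$. Set

$$a(x)=\gamma_{\mathcal C(x)}+\alpha_{\mathcal C(x)}^\top x,\qquad b(x)=\beta_{\mathcal C(x)}.$$

At a price $p_m\in\mathcal P=[p_{\min},p_{\max}]\subset(0,\infty)$, consumption is

$$D_m=g\big(a(X_m)+b(X_m)p_m\big)+\varepsilon_m .$$

The shock $\varepsilon_m$ is drawn from a law with mean zero and variance at most $\sigma^2$. This law may depend on $(X_{m'},p_{m'})_{m'\le m}$ and on $(\varepsilon_{m'})_{m'<m}$.

Let $R(p;a,b)=p\,g(a+bp)$, and let $\varphi(a,b)$ be its smallest maximizer on $\mathcal P$. We assume the following.

**(A1)** The known link $g$ is twice continuously differentiable with $g'>0$. For a known $B$, we have $\|\theta_k\|_\infty\le B$ and $|\gamma_k+\alpha_k^\top x|\le B$ for all $k$ and all $x\in\mathcal X$. Each $\alpha_k=(\alpha_{k,1},\alpha_{k,2},\alpha_{k,3})$ has at most $s$ nonzero entries, and $\alpha_{k,1}$ has at most $s_1$. Here $1\le s_1\le d_1$ and $s_1\le s\le d$.

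**(A2)** There is $\kappa>0$ such that, for every $(a,b)=(a(x),b(x))$, the price $p^*=\varphi(a,b)$ is interior to $\mathcal P$ and $R(p^*;a,b)-R(p;a,b)\ge\kappa(p-p^*)^2$ on $\mathcal P$.

By compactness, (A2) follows from the condition of KLS that the optimal price is unique and interior, with a nonzero second derivative.

Some restriction on cluster shapes is necessary, as Theorem 2 will show. We express it through known finite classes $\mathcal H_j$ of maps $\mathcal X_j\to\{1,\dots,K_j\}$. Put $\mathcal H=\mathcal H_1\times\mathcal H_2\times\mathcal H_3$, $V_j=\log_2|\mathcal H_j|$, and $V=V_1+V_2+V_3$. The true partition need not belong to $\mathcal H$. Its approximation error is

$$A=\min_{h\in\mathcal H}\frac1n\sum_{m=1}^n\mathbb P\{h(X_m)\ne\mathcal C(X_m)\}.$$

Section 5.3 constructs these classes for the cluster structures that KLS consider.

### 2.2. Admissible Policies and Performance Metric

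A policy chooses all $N$ prices of a period at once. It may use the current features, the data of earlier periods, and independent randomization. With $a_m=a(X_m)$ and $b_m=b(X_m)$, its average regret is

$$\Delta=\frac1n\,\mathbb E\sum_{m=1}^n\big[R(\varphi(a_m,b_m);a_m,b_m)-R(p_m;a_m,b_m)\big].$$

The symbol $\lesssim$ hides constants that depend only on $g,B,\mathcal P,\sigma$, and $\kappa$.

## 3. Preliminaries on Sequential Aggregation

Consider finitely many experts $f$ with positive prior weights $w_1(f)$ that sum to one. In round $m$, expert $f$ predicts $f_m$ in a bounded convex subset $\mathcal Y$ of a Euclidean space. The *aggregator with scale $S$* predicts the $w_m$-weighted average $\hat y_m$ of the $f_m$. After seeing the outcome $Y_m$, it sets

$$w_{m+1}(f)=w_m(f)\Big(1+r+\frac{r^2}2\Big),\qquad r=\frac{\|Y_m-\hat y_m\|^2-\|Y_m-f_m\|^2}{8S^2}.$$

**Lemma 1.** *Let $(\mathcal G_m)$ be a filtration such that each $f_m$ is $\mathcal G_m$-measurable and $Y_m$ is $\mathcal G_{m+1}$-measurable. Suppose that $\mathbb E[\|Y_m-y\|^2\mid\mathcal G_m]\le S^2$ for all $y\in\mathcal Y$, and let $\mu_m=\mathbb E[Y_m\mid\mathcal G_m]$. For every expert $f$ and every target sequence $y_m^*$,*

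$$\mathbb E\sum_m\|\hat y_m-y_m^*\|^2\le14\,\mathbb E\sum_m\big(\|f_m-y^*_m\|^2+\|\mu_m-y^*_m\|^2\big)+32S^2\log\frac1{w_1(f)}.$$

This is a variant of standard aggregation bounds (Audibert 2009) that uses the influence function of Catoni (2012). See Moulin et al. (2025) for related heavy-tailed results.

We also use a sparsity prior, as is common in online regression (Gerchinovitz 2013). For integers $\ell,q\ge1$, let $\Pi_{\ell,q}$ be the law on $\mathbb R^\ell$ with the following independent coordinates. Each is zero with probability $1-1/(2\ell)$, and is otherwise uniform on the multiples of $B/(\ell q)$ in $[-\ell B,\ell B]$.

Suppose that $\theta\in[-\ell B,\ell B]^\ell$ has at most $r$ nonzero entries. Rounding it toward zero gives a grid point $\theta^\circ$ with

$$\|\theta^\circ-\theta\|_\infty\le\frac B{\ell q},\qquad\log\frac1{\Pi_{\ell,q}(\theta^\circ)}\le\log2+r\log(6\ell^3q).\tag{2}$$

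Indeed, the grid has at most $3\ell^2q$ values per coordinate, and $(1-1/(2\ell))^\ell\ge1/2$.

## 4. Hindsight Estimation and Forecast-Based Pricing Policy

Define

$$H=K+V,\qquad\delta_0=\frac{p_{\max}-p_{\min}}2,\qquad\delta_t=\delta_0\min\Big\{1,\Big(\frac H{Nt}\Big)^{1/4}\Big\}.$$

Let $I=[-B(1+p_{\max}),B(1+p_{\max})]$, $G=\max_I|g|$, and $\underline g=\min_Ig'$. We write $\operatorname{clip}$ for the projection onto $[-B,B]$.

For $z\in\mathcal X_3$, let $x_m(z)=(X_{t,1},X_{i,2},z)$. The estimates below are functions of $z$. When the argument is omitted, they are evaluated at $z=X_{m,3}$. All priors on partitions are uniform.

**Policy $\hat\pi$.** In period $t$, perform Steps 1 and 2 for all customers. After observing consumption, perform Steps 3 and 4 for $i=1,\dots,N$ in order.

**Step 1: Forecasting.** For customer $i$ and a value $z$, run a fresh aggregator with scale $2B$ over rounds $\tau=1,\dots,t$. Its outcomes are $y_\tau=\tilde a_{i,\tau}(z)$ for $\tau<t$, as defined in Step 4 of earlier periods.

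An expert consists of $h_1\in\mathcal H_1$ and initial vectors $\vartheta_1,\dots,\vartheta_{K_1}$, with independent priors $\Pi_{d_1+1,1}$. In round $\tau$, put $\phi_\tau=(1,X_{\tau,1})$ and $k_1=h_1(X_{\tau,1})$. The expert predicts $\operatorname{clip}(\vartheta_{k_1}^\top\phi_\tau)$ and then updates

$$\vartheta_{k_1}\leftarrow\vartheta_{k_1}+\frac{(y_\tau-\vartheta_{k_1}^\top\phi_\tau)\,\phi_\tau}{d_1+1}.$$

Call the aggregator's round-$t$ prediction $\hat a_m(z)$. Define $\hat b_m(z)$ in the same way from the outcomes $\tilde b_{i,\tau}(z)$.

**Step 2: Pricing.** Let $\bar p_m(z)$ be the projection of $\varphi(\hat a_m(z),\hat b_m(z))$ onto $[p_{\min}+\delta_t,p_{\max}-\delta_t]$. Charge $p_m=\bar p_m+\delta_t\xi_m$, where the $\xi_m$ are independent uniform signs.

**Step 3: Estimation of the consumption level.** One aggregator with scale $2G+\sigma$ runs over all indices $m$. An expert consists of $h\in\mathcal H$ and $K$ vectors $\theta'_k$ with independent priors $\Pi_{d+2,q}$, where $q=\lceil\sqrt{n/K}\rceil$. At $x=x_m(z)$, it predicts

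$$g\big(\operatorname{Proj}_I\big[(1,\bar p_m(z),x)^\top\theta'_{h(x)}\big]\big).$$

Let $\tilde u_m(z)\in I$ be $g^{-1}$ of the weighted average of these predictions. Update the weights at $z=X_{m,3}$ with outcome $D_m$.

**Step 4: Estimation of the price sensitivity.** Form

$$Z_m=\frac{\xi_mD_m}{\delta_t\,g'(\tilde u_m)}.$$

Another aggregator, with scale $B+(G+\sigma)/(\underline g\,\delta_T)$, runs over all $m$ and has one expert for each $h\in\mathcal H$. At $x=x_m(z)$, expert $h$ predicts the clipped average of the $Z_{m'}$ with $m'<m$ and $h(X_{m'})=h(x)$. It predicts zero if there are none. Call the weighted average $\tilde b_m(z)$, and set

$$\tilde a_m(z)=\operatorname{clip}\big(\tilde u_m(z)-\tilde b_m(z)\bar p_m(z)\big).$$

Update the weights at $z=X_{m,3}$ with outcome $Z_m$.

The policy is admissible. To price customer $i$ in period $t$, it replays that customer's earlier periods at the single value $z=X_{m,3}$, using stored weights. It does not use $s$, $s_1$, $A$, or the feature laws.

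## 5. Theoretical Analysis

### 5.1. Upper Bound for Features of Mixed Types

Write $u_m=a_m+b_m\bar p_m$ and

$$\mathcal E=\sqrt{Hn}+Ks\log(2d)+nA.$$

**Proposition 1 (Level error).** *Under $\hat\pi$, $\ \mathbb E\sum_m(\tilde u_m-u_m)^2\lesssim\mathcal E$.*

The level $u_m$ concerns demand near the price actually charged. Estimating it therefore needs neither price variation nor a covariance condition.

**Proposition 2 (Hindsight error).** *Under $\hat\pi$,*

$$\mathbb E\sum_m\big[(\tilde a_m-a_m)^2+(\tilde b_m-b_m)^2\big]\lesssim\mathcal E+NK_1.$$

The signals $Z_m$ are noisy, with variance up to order $\delta_t^{-2}$. They are used only to learn the partition and $K$ scalars. This is why $s$ and $d$ stay out of the square root in (1).

**Proposition 3 (From hindsight to forecasts).** *Under $\hat\pi$,*

$$\mathbb E\sum_m(\hat a_m-a_m)^2\lesssim\mathbb E\sum_m(\tilde a_m-a_m)^2+N\big(K_1s_1\log(2d_1)+V_1\big)+nA.$$

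*The same inequality holds with $b$ in place of $a$.*

For a fixed customer and a fixed $z$, the target of Step 1 has at most $K_1$ pieces, each depending on at most $s_1$ features. Only this smaller complexity is multiplied by $N$.

**Theorem 1 (Upper bound on regret with mixed features).** *Under (A1) and (A2), for all $N,T\ge1$, the policy $\hat\pi$ satisfies*

$$\Delta\lesssim\sqrt{\frac{K+V}{NT}}+\frac{Ks\log(2d)}{NT}+\frac{K_1s_1\log(2d_1)+V_1}{T}+A.$$

### 5.2. A Matching Lower Bound

**Theorem 2 (Lower bound on regret).** *Let $g$ be the identity, $B=3$, $\mathcal P=[1/2,2]$, and $\kappa=1$, and let the shocks be independent standard normal. There is an absolute constant $c>0$ with the following properties.*

*(a) Let the $V_j$ be nonnegative integers, with $V_j=0$ when $K_j=1$. Suppose that*

$$\mathfrak r\le1,\qquad K_2\vee V_2\le N,\qquad d_1\ge4s_1^2,\qquad d_3\ge4s^2\vee\sqrt d.$$

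*There are spaces $\mathcal X_j$ and classes $\mathcal H_j$ of size $2^{V_j}$ such that every policy has $\Delta\ge c\,\mathfrak r$ on some instance with $\mathcal C\in\mathcal H$ and i.i.d. features of each type.*

*(b) For any feature law and any cluster structure, even if both are known, every policy has $\Delta\ge c\,(1/\sqrt{NT}+1/T)$ for some consumption parameters.*

The three terms of (1) have different sources. The first is the cost of price experiments, the second is the cost of learning the feature coefficients, and the third is the cost of pricing all customers at once in unfamiliar weather. Taking $V_1$ proportional to $T$ shows that no uniform guarantee is possible for unrestricted cluster shapes.

**Remark 1.** By part (b), the rate $1/\sqrt{NT}$ stated in Theorem 1 of KLS for fully heterogeneous features also needs a $1/T$ term when $N$ is much larger than $T$. With this correction, mixed and fully heterogeneous features have the same optimal order in $N$ and $T$.

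### 5.3. Connection between Cluster Geometry and Regret

In this subsection, the features of each type are i.i.d., as in KLS.

The analysis in Appendix B of KLS identifies the true clusters by thresholding eigenfunctions of the population normalized Gaussian-kernel operator. Their policy assigns the normalized vector of leading eigenfunctions to the nearest centroid. We call the clusters produced by either population rule *spectral*. In both cases, $\mathcal C_j$ is determined by the signs of at most $K_j^2$ decision functions $F$.

We say that the clusters have a *margin* if, for some $\nu>0$, each $F$ satisfies $\mathbb P\{|F(X)|\le u\}=O(u^\nu)$. The case $\nu=1$ is the natural hypothesis behind inequality (B.17) of KLS, which turns a uniform eigenfunction error $u$ into a fraction $O(u)$ of wrong labels.

**Corollary 1.** *In each case below, $\mathcal H$ can be chosen without knowing the clusters or the feature laws so that $\hat\pi$ satisfies the stated bound, with $C$ independent of $N$ and $T$.*

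*(a) (Separated clusters.) If distinct clusters of each type are more than a known positive distance apart, then*

$$\Delta\le C\Big(\frac1{\sqrt{NT}}+\frac1T\Big).$$

*(b) (Threshold clusters.) Suppose that the clusters of each type are the leaves of a tree with coordinate splits, and that each split variable falls within $u$ of its threshold with probability at most $C_0u$. Then*

$$\Delta\le C\bigg(\sqrt{\frac{K\log(2dNT)}{NT}}+\frac{Ks\log(2d)}{NT}+\frac{K_1(s_1\log(2d_1)+\log T)}T\bigg),$$

*where $C$ depends only on $g,B,\mathcal P,\sigma,\kappa$, and $C_0$.*

*(c) (Spectral clusters.) If the clusters are spectral and have a margin, then*

$$\Delta\le C\bigg(\frac{(\log3NT)^{d+1}}{\sqrt{NT}}+\frac{(\log3T)^{2d_1+2}}T\bigg).$$

For any fixed instance, each bound is $o(1/\sqrt{N\wedge T})$ as $N\wedge T\to\infty$. The rate of KLS is therefore not optimal, even for spectral clusters. Parts (a) and (c) are fixed-dimension statements, while part (b) is logarithmic in $d$.

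## 6. Extensions

### 6.1. Non-i.i.d. Features and Correlated Shocks

Weather is seasonal, and unobserved events can move the consumption of all customers together. For fixed model complexity, neither effect changes the order in $N$ and $T$ by more than a logarithm.

**Theorem 3.** *(a) If $(X_{t,1})$ is an arbitrary exogenous sequence, then the same policy $\hat\pi$ satisfies*

$$\Delta\lesssim\mathfrak r+A+\sqrt{K/n}\,\log(en).$$

*(b) With the features of §2.1, suppose instead that each period's shock vector is drawn from a law that depends only on earlier periods. Suppose that it has mean zero and entries in $[-\sigma,\sigma]$, with arbitrary dependence across customers. Then a variant of $\hat\pi$ satisfies*

$$\Delta\lesssim\sqrt{\frac{K+V}{NT}}+\frac{Ks\log(2dT)+V}T+A.$$

### 6.2. Computation

The policy $\hat\pi$ maintains exponentially many parameter experts. They can be removed at the price of a worse dependence on sparsity. We count evaluations of $g$, $g'$, $g^{-1}$, $\varphi$, and the candidate maps as unit operations.

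**Theorem 4.** *If $s$ and $s_1$ are known, a variant of $\hat\pi$ runs in time polynomial in $N,T,d,K,|\mathcal H|$ and satisfies*

$$\Delta\lesssim\sqrt{\frac{Ks^2\log(2d)+V}{NT}}+\frac{K_1s_1^2\log(2d_1)+V_1}T+A.$$

For threshold clusters with fixed $K$, this running time is polynomial in $N$, $T$, and $d$.

## 7. Concluding Remarks

Repeated features do not reduce a panel of $NT$ meter readings to $N\wedge T$ observations. The exact cost of learning is (1), and additional customers keep reducing every part of it except the part due to time-heterogeneous features.

Our results are theoretical, and we have not tested the policy on meter data. We also leave open whether (1) can be attained in polynomial time, and whether the dimension can be removed from the logarithmic exponents in Corollary 1(c).

## Appendix A: Proof of Lemma 1

Put $\eta=1/(8S^2)$. Fix a round, drop its index, and write $\mathbb E_m$ for expectation given $\mathcal G_m$. We have

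$$r=2\eta\Big\langle f-\hat y,\;Y-\frac{f+\hat y}2\Big\rangle=2\eta\langle f-\hat y,Y-\hat y\rangle-\eta\|f-\hat y\|^2.$$

The first form gives $\mathbb E_mr^2\le\frac\eta2\|f-\hat y\|^2$. In the second form, the inner product has weighted average zero over the experts. Hence the total weight is a supermartingale. By Jensen's inequality, the expected logarithm of each final weight is at most zero.

Next, $\log(1+r+r^2/2)\ge r-r^2/2$ for all real $r$. For $r\ge0$ this follows from $\log(1+r)\ge r-r^2/2$, and for $r<0$ from $1+r+r^2/2\ge e^r$. Moreover,

$$\mathbb E_mr=\eta\big(\|\hat y-\mu\|^2-\|f-\mu\|^2\big),\qquad\mathbb E_mr^2\le\eta\big(\|\hat y-\mu\|^2+\|f-\mu\|^2\big).$$

Summing the logarithmic increments of the weight of $f$ yields

$$\mathbb E\sum_m\|\hat y_m-\mu_m\|^2\le3\,\mathbb E\sum_m\|f_m-\mu_m\|^2+16S^2\log\frac1{w_1(f)}.$$

Two applications of $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ complete the proof. Q.E.D.

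## Appendix B: Proofs of Results in §5.1

All errors and regrets are bounded per index, so the claims involving $H$ are trivial if $H>n$. We assume $H\le n$ when proving them. Then

$$N\sum_t\delta_t^2\le2\delta_0^2\sqrt{Hn},\qquad\delta_T^2=\delta_0^2\sqrt{H/n},\qquad H\le\sqrt{Hn}.\tag{B.1}$$

Let $h^*$ attain $A$, and put $\chi_m=\mathbb I\{h^*(X_m)\neq\mathcal C(X_m)\}$. Thus $\mathbb E\sum_m\chi_m=nA$.

Let $\mathcal F_m$ be generated by all features of the first two types and by $(X_{m',3},\xi_{m'},\varepsilon_{m'})_{m'\le m}$. Let $\mathcal G_m=\mathcal F_{m-1}\vee\sigma(X_{m,3})$. The construction of the policy gives two facts.

- **(F1)** The functions $\hat a_m(\cdot)$, $\hat b_m(\cdot)$, $\bar p_m(\cdot)$, $\tilde u_m(\cdot)$, $\tilde b_m(\cdot)$, and $\tilde a_m(\cdot)$ are $\mathcal F_{m-1}$-measurable.
- **(F2)** The variables $(X_{m',3},\xi_{m'})_{m'\ge m}$ are independent of $\mathcal F_{m-1}$.

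**Proof of Proposition 1.** Apply Lemma 1 with $\mathcal Y=g(I)$ and targets $g(u_m)$. The conditional mean of $D_m$ is

$$\tfrac12\big[g(u_m+b_m\delta_t)+g(u_m-b_m\delta_t)\big]=g(u_m)+O(\delta_t).$$

Take the expert $f=(h^*,(\theta_k^\circ)_k)$ supplied by (2). It satisfies $|f_m-g(u_m)|\lesssim1/q+\chi_m$ and

$$\log(1/w_1(f))\lesssim V+Ks\log(2d)+Ks\log q.$$

We have $n/q^2\le K$. Since $s\log q\le q+s\log s$, we also have

$$Ks\log q\le K+\sqrt{Kn}+Ks\log d.$$

Lemma 1 and (B.1) now give $\mathbb E\sum_m(g(\tilde u_m)-g(u_m))^2\lesssim\mathcal E$. The claim follows because $g'\ge\underline g$ on $I$. Q.E.D.

**Proof of Proposition 2.** Put $b_m^\circ=\beta_{h^*(X_m)}$. Decompose

$$Z_m=b_m^\circ+e_m+\zeta_m,\qquad\zeta_m=Z_m-\mathbb E[Z_m\mid\mathcal G_m].$$

*Bias.* By the mean value theorem,

$$\mathbb E[Z_m\mid\mathcal G_m]=\frac{g(u_m+b_m\delta_t)-g(u_m-b_m\delta_t)}{2\delta_t\,g'(\tilde u_m)}=b_m\frac{g'(u')}{g'(\tilde u_m)}$$

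for some $u'\in I$ within $B\delta_t$ of $u_m$. Therefore $|e_m|\lesssim|\tilde u_m-u_m|+\delta_t+\chi_m$. Proposition 1 gives

$$\mathbb E\sum_me_m^2\lesssim\mathcal E.\tag{B.2}$$

*The expert $h^*$.* Let $J_m$ count the indices $m'<m$ with $h^*(X_{m'})=h^*(X_m)$. If $J_m\ge1$, let $\bar e_m$ and $\bar\zeta_m$ be the averages of $e_{m'}$ and $\zeta_{m'}$ over them. The expert's prediction then satisfies

$$(f_m-b_m^\circ)^2\le2\bar e_m^2+\min\{4B^2,2\bar\zeta_m^2\}.$$

Hardy's inequality states that the sum of squared running averages of a real sequence is at most four times its sum of squares. Applying it within each cell of $h^*$ gives $\sum_m\bar e_m^2\le4\sum_me_m^2$.

By (F2), the $\zeta_m$ remain martingale differences after conditioning on all features. Their conditional variances are $O(\delta_t^{-2})$. Since $\delta_t$ is nonincreasing, the second moment of $\bar\zeta_m$ given all features is $O(1/(J_m\delta_t^2))$. Including the indices with $J_m=0$, we obtain

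$$\mathbb E\sum_m(f_m-b_m^\circ)^2\lesssim\mathcal E+\mathbb E\sum_tQ_t,\qquad Q_t=\sum_{i=1}^N\min\Big\{1,\frac1{(1+J_{i,t})\delta_t^2}\Big\}.\tag{B.3}$$

*Counting visits.* Let $c_t$ be the number of periods before $t$ with the same $h_1^*$-label as period $t$. At most $K_1$ periods have $c_t=0$, and they contribute at most $NK_1$ to $\sum_tQ_t$.

Condition on $\mathcal F_0$ and suppose that $c_t\ge1$. Fix $h^*$-labels $(k_2,k_3)$, and let $\nu$ be the expected number of customers with these labels in one period. This number is the same in every period, and pairs with $\nu=0$ contribute nothing.

The number $J$ of visits to these labels in the $c_t$ earlier periods is a sum of independent Bernoulli variables with mean $c_t\nu$. Thus

$$\mathbb E\frac1{1+J}=\int_0^1\mathbb E\,v^J\,dv\le\int_0^1e^{-c_t\nu(1-v)}\,dv\le\frac1{c_t\nu}.$$

The count $J$ is independent of the period-$t$ features, and $J_{i,t}\ge J$ for every customer with these labels in period $t$. Summing over customers and label pairs gives $\mathbb E[Q_t\mid\mathcal F_0]\le K_2K_3/(c_t\delta_t^2)$.

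Among the first $t$ periods, the reciprocals of the label multiplicities sum to at most $K_1$. Exchangeability therefore gives $\mathbb E[1/(1+c_t)]\le K_1/t$. Hence

$$\mathbb E\big[Q_t\,\mathbb I\{c_t\ge1\}\big]\le\min\Big\{N,\frac{2K}{t\delta_t^2}\Big\}\lesssim N\delta_t^2.$$

For the last inequality, use the first entry of the minimum when $\delta_t=\delta_0$ and the second otherwise. By (B.1), $\mathbb E\sum_tQ_t\lesssim\sqrt{Hn}+NK_1$.

*Aggregation.* Apply Lemma 1 with targets $b_m^\circ$. Its last term is $O(V/\delta_T^2)=O(\sqrt{Hn})$. Combining (B.2), (B.3), and $|b_m^\circ-b_m|\le2B\chi_m$ proves the bound for $\tilde b$. The bound for $\tilde a$ follows from

$$|\tilde a_m-a_m|\le|\tilde u_m-u_m|+p_{\max}|\tilde b_m-b_m|.$$

Q.E.D.

**Proof of Proposition 3.** Fix a sample path, a customer $i$, and a value $z$. Put $\ell=d_1+1$ and $y_t=\tilde a_{i,t}(z)$. For each $k_1$, let $k=(k_1,\mathcal C_2(X_{i,2}),\mathcal C_3(z))$ and

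$$\vartheta^*_{k_1}=\big(\gamma_k+\alpha_{k,2}^\top X_{i,2}+\alpha_{k,3}^\top z,\ \alpha_{k,1}\big).$$

By (A1), this vector has at most $s_1+1$ nonzero entries, each of size at most $(s_1+1)B\le\ell B$.

Define $y_t^*=\phi_t^\top\vartheta^*_{h_1^*(X_{t,1})}$. It lies in $[-B,B]$, and it equals $a(x_{i,t}(z))$ unless $h_1^*$ mislabels period $t$. Let $U$ be the number of mislabeled periods, so that $N\,\mathbb EU\le nA$.

Consider the expert $f$ with map $h_1^*$ whose initial vectors are the roundings of the $\vartheta^*_{k_1}$. By (2), each initial vector satisfies $\ell\|\vartheta_{k_1}-\vartheta^*_{k_1}\|_2^2\le B^2$. Also,

$$\log(1/w_1(f))\lesssim\Gamma:=K_1s_1\log(2d_1)+V_1.$$

We use the classical potential argument for gradient descent (Cesa-Bianchi et al. 1996). For the active label in round $t$, put $e_t=\phi_t^\top(\vartheta_{k_1}-\vartheta^*_{k_1})$ and $\zeta_t=y_t-y_t^*$. Since $\|\phi_t\|_2^2\le\ell$, the update increases $\ell\|\vartheta_{k_1}-\vartheta^*_{k_1}\|_2^2$ by at most

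$$2e_t(\zeta_t-e_t)+(\zeta_t-e_t)^2=\zeta_t^2-e_t^2.$$

Clipping cannot increase the error, so $\sum_t(f_t-y_t^*)^2\le\sum_t\zeta_t^2+K_1B^2$.

Apply Lemma 1 to these deterministic sequences, with $\mu_t=y_t$ and targets $y_t^*$. We obtain

$$\sum_t\big(\hat a_{i,t}(z)-a(x_{i,t}(z))\big)^2\lesssim\sum_t\big(\tilde a_{i,t}(z)-a(x_{i,t}(z))\big)^2+\Gamma+U.\tag{B.4}$$

This holds for every path and every $z$. By (F1) and (F2),

$$\mathbb E(\hat a_m-a_m)^2=\mathbb E\int\big(\hat a_m(z)-a(x_m(z))\big)^2\,P_i(dz),$$

and likewise for $\tilde a_m$. Integrating (B.4) against $P_i$, taking expectations, and summing over $i$ proves the claim. For $b$, repeat the argument with $\vartheta^*_{k_1}=(\beta_k,0)$. Q.E.D.

**Proof of Theorem 1.** Fix $m$, and put $p^*=\varphi(a_m,b_m)$ and $p'=\varphi(\hat a_m,\hat b_m)$. Let $\Psi(p)=R(p;a_m,b_m)-R(p;\hat a_m,\hat b_m)$. By (A2), the optimality of $p'$, and the smoothness of $g$,

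$$\kappa(p'-p^*)^2\le\Psi(p^*)-\Psi(p')\lesssim|p'-p^*|\big(|\hat a_m-a_m|+|\hat b_m-b_m|\big).$$

Also $|p_m-p'|\le2\delta_t$. Since $p^*$ is interior, Taylor's theorem bounds the regret at index $m$ by a multiple of $(p_m-p^*)^2$. Therefore

$$n\Delta\lesssim N\sum_t\delta_t^2+\mathbb E\sum_m\big[(\hat a_m-a_m)^2+(\hat b_m-b_m)^2\big].$$

Propositions 2 and 3, together with (B.1), complete the proof. Q.E.D.

## Appendix C: Proof of Theorem 2

We combine the crossing demand curves of Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014), a direct-sum argument as in Xu and Wang (2024), and a binary encoding as in Littlestone (1988).

*Feature spaces.* Put $s_3=s$. For $j\in\{1,3\}$, let $L_j=\lfloor\frac12\log_2d_j\rfloor\ge1$. Then $s_j2^{L_j}\le d_j-1$ and $L_j\le\log(2d_j)$.

Among the last $d_j-1$ coordinates, select $s_j$ disjoint blocks, each indexed by $\{0,1\}^{L_j}$. For $r\le s_j$ and $\ell\le L_j$, let $v_{r,\ell}$ vanish outside block $r$ and have entry $\omega_\ell$ at coordinate $\omega$ of that block. A coefficient vector with a single 1 in each block can produce any prescribed pattern of zeros and ones on the $s_jL_j$ vectors $v_{r,\ell}$.

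Let $\mathcal X_j$ be the product of $[0,1]$ and the convex hull of zero, the unit vectors, and the $v_{r,\ell}$. On this set, the coefficient vectors just described take values in $[0,1]$. Let $\mathcal X_2=[0,1]^{d_2}$.

For each type, split the range of the first coordinate into $K_j$ *fixed* intervals and $V_j$ *free* intervals. The class $\mathcal H_j$ consists of the maps that give label $k$ to the $k$th fixed interval, and label 1 or 2 to each free interval.

*Visit counts.* In each design below, type-$j$ features are i.i.d. and uniform on $M_j$ points. Call the $M=M_1M_2M_3$ resulting vectors *sites*. The hypotheses of (a) ensure $M_1\le T$, $M_2\le N$, and $M\le n$ in every design.

The number $n_x$ of visits to site $x$ has mean $\bar n=n/M$. Separating pairs of indices according to whether they share a period or a customer gives

$$\mathbb En_x^2\le\bar n^2\Big(1+\frac{M_1}T+\frac{M_2}N+\frac1{\bar n}\Big)\le4\bar n^2.$$

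The Paley–Zygmund inequality then yields

$$\mathbb P\{n_x\ge\bar n/2\}\ge1/16.\tag{C.1}$$

Give each site an independent uniform bit $\omega_x$. It suffices to bound the regret averaged over these bits.

*Unknown slopes.* Let mean consumption at site $x$ be $1-(1+\zeta\omega_x)(p-1)$, where $\zeta=\bar n^{-1/4}\le1$. The two optimal prices are $p_0^*=1$ and $p_1^*=1-\zeta/(2+2\zeta)$, which differ by at least $\zeta/4$. The regret of a price $p$ is at least $(p-p^*_{\omega_x})^2$, with equality when $\omega_x=0$.

Fix the features and all other bits. Let $r_\omega$ be the expected regret incurred at $x$ when $\omega_x=\omega$. By the chain rule, the Kullback–Leibler divergence from the law of the history under $\omega_x=0$ to its law under $\omega_x=1$ is $\zeta^2r_0/2$.

If $r_0\le\zeta^{-2}$, Pinsker's inequality bounds the total variation distance by $1/2$. Also, $(p-p_0^*)^2+(p-p_1^*)^2\ge\zeta^2/32$ for every $p$. It follows that

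$$r_0+r_1\ge\min\{\zeta^{-2},\,n_x\zeta^2/64\}.$$

By (C.1), the total regret is at least $\sqrt{Mn}/4096$. We apply this bound, with all $\alpha_k=0$, to two designs.

1. Take one point in each fixed interval. The sites lie in distinct clusters, and $M=K$.
2. For one type $j$ with $V_j\ge1$, take one point in each free interval. Take a single point for each other type. Clusters with $k_j=2$ have the curve for $\omega=1$, and all others have the curve for $\omega=0$. The bits determine $\mathcal C_j$, and $M=V_j$.

*Unknown intercepts.* Now let mean consumption be $2+\omega_x-p$, with optimal price $1$ or $3/2$. Given the features, the prices charged in the first period that visits $x$ are independent of $\omega_x$. Each such price at $x$ has expected regret at least $1/16$.

By (C.1), the total regret is at least $M/256$. If $M_2=M_3=1$, all $N$ customers share the first visit, so the total regret is at least $NM/256$. We apply these bounds to three designs.

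3. Take one point in each fixed interval for types 1 and 2. For type 3, pair each fixed interval with each $v_{r,\ell}$. The bits are encoded in the $\alpha_{k,3}$, and $M=KsL_3$.
4. For type 1, pair each fixed interval with each $v_{r,\ell}$, and take $M_2=M_3=1$. The bits are encoded in the $\alpha_{k,1}$, and $M=K_1s_1L_1$.
5. If $V_1\ge1$, take one point in each free interval of type 1, with $M_2=M_3=1$. Set $\alpha_k=0$ and $\gamma_k=2+\mathbb I\{k_1=2\}$. Then $M=V_1$.

All these instances satisfy (A1) and (A2). Moreover, $L_1$ and $L_3$ are at least constant multiples of $\log(2d_1)$ and $\log(2d)$, respectively. The largest of the lower bounds is therefore at least a constant multiple of $n\mathfrak r$. This proves (a).

The instances can also be given positive cluster masses and nonsingular covariances. Replace each feature draw, with probability $1/(6n)$, by a uniform point of $\mathcal X_j$. With probability at least $1/2$ no draw is replaced, so the bound is at most halved.

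For (b), give all clusters the same curve and treat all of $\mathcal X$ as one site. The slope and intercept arguments give total regret of order $\sqrt n$ and $N$, respectively. Q.E.D.

## Appendix D: Proof of Corollary 1

Put $n_1=T$ and $n_2=n_3=n$. In each case, we bound $V_j$ and $A$ and apply Theorem 1.

(a) Partition $[-1,1]^{d_j}$ into cubes so small that each meets at most one cluster. Let $\mathcal H_j$ contain all labelings of the cubes. Then $A=0$, and $V$ does not depend on $N$ or $T$.

(b) Let $\mathcal H_j$ contain all trees with at most $K_j$ leaves whose thresholds are multiples of $1/n_j$ in $[-1,1]$. Label the leaves from left to right, and name the true clusters in the same way. Then $V_j=O(K_j\log(2d_jn_j))$. Rounding the true thresholds shows that $A\le C_0\sum_jK_j/n_j$.

(c) Fix a type with feature law $P$. Let $\psi$ be the Gaussian kernel and $\mathsf d(x)=\int\psi(x,y)P(dy)>0$. An eigenfunction with eigenvalue $\rho\ne0$ satisfies

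$$f(x)=\frac1{\rho\sqrt{\mathsf d(x)}}\int\frac{\psi(x,y)f(y)}{\sqrt{\mathsf d(y)}}\,P(dy).$$

Since $P$ has compact support, this formula extends $f$ to a real-analytic function on $\mathbb R^{d_j}$. The top eigenfunction is $\sqrt{\mathsf d}>0$, so the normalized vector of leading eigenfunctions is also analytic. Hence every decision function $F$ is analytic.

The function $F(\cos y_1,\dots,\cos y_{d_j})$ is periodic and analytic, so its Fourier coefficients decay geometrically. These give the tensor Chebyshev coefficients of $F$. After multiplying $F$ by a positive constant, we may assume that they lie in $[-1,1]$.

Put $\lambda=\lceil\log(3n_j)\rceil$. Keep the terms of degree below $\lambda^2$ in each variable, and round their coefficients toward zero to multiples of $e^{-\lambda^2}$. The uniform error on the cube is at most $Ce^{-c\lambda^2}$ for some $c>0$.

Let $\mathcal H_j$ consist of all labelings determined by the signs of $K_j^2$ polynomials of this form. This class does not depend on the instance, and

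$$V_j\le K_j^2\lambda^{2d_j}\log_2(2e^{\lambda^2}+1)+2^{K_j^2}\log_2K_j\le C\lambda^{2d_j+2}.$$

By the margin condition, some member mislabels a feature with probability at most $Ce^{-c\nu\lambda^2}\le C'/n_j$. Thus $A=O(1/T)$. Q.E.D.

## Appendix E: Proofs of Results in §6

**Proof of Theorem 3.** As before, assume $H\le n$.

(a) The law of the time-heterogeneous features was used only to bound $\mathbb E\sum_tQ_t$. For any feature sequence, a harmonic sum within each cell of $h^*$ gives

$$\sum_tQ_t\le\frac{K\log(en)}{\delta_T^2}\lesssim\sqrt{Kn}\,\log(en).$$

Substitute this into (B.3).

(b) In Step 3, take $q=T$. Update the weights once per period, with the vector outcome $(D_{i,t})_{i\le N}$ and scale $\sqrt N(2G+\sigma)$. Apply Lemma 1 over periods, conditioning on earlier periods and the current features. The expert used in Proposition 1 gives

$$\mathbb E\sum_m(\tilde u_m-u_m)^2\lesssim\sqrt{Hn}+nA+N\big(Ks\log(2dT)+V\big).$$

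For the remaining steps, enlarge $\mathcal F_{m-1}$ by the shock vector of the period containing $m$. Facts (F1) and (F2) still hold. The sign $\xi_m$ is independent of $\mathcal G_m$, so $\mathbb E[\xi_m\varepsilon_m\mid\mathcal G_m]=0$. The conditional mean of $Z_m$ and the bound on its second moment are therefore unchanged. The rest of Appendix B applies with $\mathcal E$ replaced by the right side of the last display. Q.E.D.

**Proof of Theorem 4.** In Steps 1 and 3, use one expert per candidate partition. In each of its cells, this expert runs the exponentiated-gradient method for a single neuron (Helmbold et al. 1999). We first derive the bound that we need for this method.

Let $\bar g$ be a link whose derivative lies in $[c_1,c_2]\subset(0,\infty)$. Let the regressors $\phi\in\mathbb R^\ell$ satisfy $\|\phi\|_\infty\le\Phi:=1\vee p_{\max}$. Given a radius $W$, put $\psi=W(\phi,-\phi)$.

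Each cell keeps a probability vector $v\in\mathbb R^{2\ell}$, initially uniform, and uses the index $v^\top\psi$. After an outcome $Y$, it computes $\varrho=Y-\bar g(v^\top\psi)$ and updates $v_r\propto v_re^{\eta\varrho\psi_r}$.

Any coefficient vector of $\ell_1$-norm at most $W$ is represented by some probability vector $v^*$. Let $Y$ have conditional mean $\mu$ and conditional variance at most $\varsigma^2$. Put $e=(v-v^*)^\top\psi$ and $\zeta=\mu-\bar g(v^{*\top}\psi)$. By Hoeffding's lemma, the update increases $\mathrm{KL}(v^*\|v)$ by at most

$$\eta\varrho e+\eta^2W^2\Phi^2\varrho^2/2.$$

In conditional expectation,

$$\mathbb E[\varrho e]\le-\frac{c_1e^2}2+\frac{\zeta^2}{2c_1},\qquad\mathbb E\varrho^2\le\varsigma^2+2\zeta^2+2c_2^2e^2.$$

Suppose that $\eta\le\eta_0:=c_1/(4c_2^2\Phi^2W^2)$. Summing over $n'$ rounds and $K'$ cells gives

$$\mathbb E\sum e^2\lesssim\mathbb E\sum\zeta^2+\frac{K'\log(2\ell)}\eta+\eta W^2\varsigma^2n'.\tag{E.1}$$

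In Step 3, let $\bar g$ extend $g$ affinely outside $I$, with matching derivatives at the endpoints. Take

$$\phi=(1,\bar p_m,X_m),\qquad W=(s+2)B,\qquad\eta=\eta_0\min\big\{1,s\sqrt{K\log(2d)/n}\big\}.$$

The expert predicts $g(\operatorname{Proj}_I[v^\top\psi])$. For $h^*$, with comparator $\theta_k$ in cell $k$, we have $|\zeta|\lesssim\delta_t+\chi_m$. By (E.1) and Lemma 1, Proposition 1 holds with $Ks\log(2d)$ replaced by

$$Ks^2\log(2d)+\sqrt{nKs^2\log(2d)}.$$

The first term is at most the second, unless the claimed regret bound is trivial.

In Step 1, take the identity link, $\phi=\phi_\tau$, $W=(2s_1+1)B$, and $\eta=\eta_0$, and clip the predictions. The comparators in Proposition 3 have $\ell_1$-norm at most $W$. That proof is pathwise, so $\varsigma=0$. Hence (B.4) holds with $\Gamma=K_1s_1^2\log(2d_1)+V_1$.

The remaining arguments are unchanged. Each price requires replaying at most $T$ periods, with $O(|\mathcal H|)$ experts that each store $O(Kd)$ numbers per index. This gives the stated running time. Q.E.D.
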